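# The Exact Limits of Weighted Averaging for Projected Stochastic Gradient Descent with $O(1/k)$ Step Sizes in Least Squares Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely projected stochastic gradient descent with weighted averaging can approach the empirical risk minimizer (ERM) in least squares regression. Cohen, Nedić and Srikant bounded the asymptotic error ratio $\rho$ by $4$ for isotropic covariates and by $4/3$ in a scalar case, and left the bound $4/3$ open for $d>1$. We assume finite moments, nondegenerate covariates and noise, and an interior optimum. The step sizes are deterministic, horizon-free and vanishing, with divergent sum. The weights are deterministic, convex, and vanish on each fixed iterate. When the step sizes are asymptotically at most $\gamma/(\mu k)$, where $\gamma\ge1$ and $\mu$ is the smallest covariance eigenvalue, we find in closed form the smallest possible $\rho$ for every data distribution, together with weights that attain it. Its worst-case value is exactly $4\gamma/(4\gamma-1)$. The algorithm of Cohen et al. satisfies $\rho\le4/3$ in every dimension, and for $\gamma=1$ no step sizes and weights in this class have a better worst case, even if they are tuned to the distribution. Finally, without the bound on the step sizes, if the covariance is not isotropic and the iterates themselves are asymptotically within a factor $\Gamma$ of the ERM, then $\rho\ge1+c/\Gamma$ for an instance-dependent $c>0$. The order $1/\Gamma$ is sharp.

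***Index Terms*** — Projected stochastic gradient descent, weighted averaging, empirical risk minimizer, lower bounds, spectral factorization.

## I. Introduction

Step sizes of order $1/k$ are a standard choice for stochastic gradient descent (SGD) on strongly convex problems. With a large enough constant, they make the iterates converge at the statistical rate $1/k$. The constant in that rate can be far worse than that of the ERM, and averaging the iterates is a cheap way to reduce it.

Cohen, Nedić and Srikant [1] analyzed this approach for the problem
$$\min_{\omega\in\Omega}\ f(\omega),\qquad f(\omega)=E\big[(x^T\omega-y)^2\big].$$
Their algorithm, PSGD-WA, takes projected steps of size $\gamma/(\mu(k+\gamma))$ along the gradient of half the squared loss, and it weights each iterate by the reciprocal of its step size. They measured its performance by the asymptotic ratio $\rho$ between its error and that of the ERM. They proved $\rho\le4$ for isotropic covariates with $\gamma=2$, and $\rho\le4/3$ for a constant scalar covariate with $\gamma=1$. Their simulations suggested the bound $4/3$ for $d>1$, which they left open.

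In this paper we determine how far these ratios can be lowered by choosing different weights and step sizes.

### A. Main Results

We assume finite moments, nondegenerate covariates and noise, and an interior optimum. Step sizes are deterministic, horizon-free and vanishing, with divergent sum. Weights are deterministic, convex, and vanish on each fixed iterate. Both may be tuned to the data distribution. The results are as follows.

i) Consider step sizes that are asymptotically at most $\gamma/(\mu k)$, with $\gamma\ge1$. For every distribution we compute the minimum of $\rho$ over all such step sizes and all weights (Theorem 1). It is attained by harmonic steps and an explicit mixture of the last iterate and power-weighted averages. It equals $1$ only for isotropic covariates.

ii) The worst case of this minimum over distributions with condition number at most $\kappa$ is exactly
$$1+\frac{(\kappa-1)^2}{(\kappa+1)(4\gamma\kappa-\kappa-1)},$$
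which tends to $4\gamma/(4\gamma-1)$ as $\kappa\to\infty$. Weights that depend only on $\gamma$ and $\kappa$ guarantee this value (Theorem 2).

iii) For every $\gamma\ge1$ and in every dimension, PSGD-WA satisfies $32/27\le\rho\le4/3$. This answers the question in [1]. At $\gamma=1$, the constant $4/3$ is optimal in the worst case over the class in i), already for three-dimensional Gaussian data. For $\gamma>1$ it can be improved, for example to $8/7$ at $\gamma=2$.

iv) Now drop the bound on the step sizes. If the covariates are not isotropic and the iterates are asymptotically within a factor $\Gamma$ of the ERM, then every average has $\rho\ge1+c/\Gamma$, where $c>0$ depends on the instance (Theorem 3). Thus no run has both $O(1/k)$ iterates and an efficient average.

### B. Related Work

The limiting variance of the last iterate under harmonic steps is classical [2], [3]. Ruppert [4] and Polyak and Juditsky [5] obtained asymptotic efficiency by uniform averaging with more slowly decaying steps. The ratio $\rho=1$ can also be approached by variance reduction [6] or by averaging with a small constant step [7]. Linearly and polynomially increasing weights were used with harmonic steps in [8]–[10] to obtain $O(1/k)$ bounds.

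Limit theorems for power-weighted means were given by Dippon and Renz [11]. Wei, Zhu and Wu [12] proved a central limit theorem for general weights with steps $k^{-\alpha}$, $1/2<\alpha<1$. In that regime, the ratio for power weights does not depend on the covariance, and it equals $4/3$ for linear weights. Our Lemma 1, which evaluates $\rho$ for given weights, is a calculation of this familiar kind. The new content is the optimization over all weights and the lower bounds.

The closest work on optimal weights is also [12], which finds them for a one-dimensional linear model. When the covariance has a single eigenvalue, our weights reduce asymptotically to their weights for mean estimation. Hagedorn and Jarre [13] tune parametric families of weights and step sizes on quadratics. Shen and Li [14] characterize the minimax absolute error of averaging for prescribed step sizes on convex quadratics with additive noise. They express it as a finite-horizon optimization problem and obtain sharp orders for steps $k^{-1/2}$. We are not aware of an earlier exact optimum for the ratio to the ERM with $O(1/k)$ steps and several eigenvalues.

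The form of our optimal weights comes from the spectral factorization method of prediction theory [15]; see Remark 1. The proofs do not rely on that theory.

### C. Notations

The Euclidean and operator norms are denoted by $\|\cdot\|$, and the $L^q$ norm of a random vector by $\|\cdot\|_q$. For functions on $(0,1)$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,1)$. Constants $C$ may change from line to line and never depend on the time indices.

We use the Burkholder inequality [16] in the following form. For martingale differences $Z_s\in\mathbb R^d$ and $q\ge2$,
$$\Big\|\sup_m\big\|\textstyle\sum_{s\le m}Z_s\big\|\Big\|_q^2\le C_{q,d}\sum_s\|Z_s\|_q^2. \tag{1}$$

## II. Problem Statement

We observe i.i.d. copies $(x_i,y_i)$, $i\ge0$, of $(x,y)\in\mathbb R^d\times\mathbb R$, all of whose moments are finite. The set $\Omega$ is either compact and convex or equal to $\mathbb R^d$. The minimizer $\omega^*$ of $f$ lies in its interior. Fix $\delta>0$ such that $\Omega$ contains the closed ball of radius $2\delta$ about $\omega^*$.

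Let $v=y-x^T\omega^*$, so that $E[xv]=0$. We assume that
$$R=E[xx^T]\quad\text{and}\quad \Sigma=E[v^2xx^T]$$
are positive definite. Let $\mu=r_1<\dots<r_n$ be the distinct eigenvalues of $R$, with spectral projections $P_1,\dots,P_n$. Define
$$T=\operatorname{tr}(R^{-1}\Sigma),\qquad p_j=\frac{\operatorname{tr}(P_j\Sigma)}{r_jT}.$$
The classical asymptotic error of the ERM is $T/k$, and $p_j>0$ is the share of the $j$th eigenspace in it. If $v$ is independent of $x$, with mean zero and variance $\sigma^2$, then $T=d\sigma^2$ as in [1], and $p_j=\operatorname{rank}(P_j)/d$.

From any fixed $\omega_0\in\Omega$, the algorithm computes
$$\omega_{i+1}=\Pi_\Omega(\omega_i-\eta_ig_i),\qquad g_i=x_i(x_i^T\omega_i-y_i),\qquad \bar\omega_k=\sum_{i=0}^k\beta_{k,i}\,\omega_i ,$$
where $\Pi_\Omega$ is the Euclidean projection. In the notation of [1], $\eta_i=2\lambda_i$. We study
$$\rho_k=\frac{k\,\big(E[f(\bar\omega_k)]-f(\omega^*)\big)}{T}.$$

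Throughout the paper, step sizes and weights are deterministic and *admissible*:

- The step sizes $\eta_i\ge0$ do not depend on $k$, they tend to $0$, and $\sum_i\eta_i=\infty$.
- The weights satisfy $\beta_{k,i}\ge0$, $\sum_i\beta_{k,i}=1$, and $\lim_k\beta_{k,i}=0$ for each fixed $i$.

The last condition rules out gains from a lucky initial point, such as returning $\omega_0$ when $\omega_0=\omega^*$.

The step sizes have *gain at most $\gamma$* if $\limsup_i\mu\, i\eta_i\le\gamma$. They are *harmonic with gain $\gamma$* if $\eta_i=\gamma/(\mu(i+k_0))$ for some $k_0>0$. PSGD-WA uses harmonic steps with $k_0=\gamma$ and weights $\beta_{k,i}\propto\gamma+i$.

Let $e_i=\omega_i-\omega^*$, so that $f(\omega_i)-f(\omega^*)=e_i^TRe_i$. Then
$$e_{i+1}=(I-\eta_iR)e_i+\eta_i\xi_i+\pi_i,\qquad \xi_i=x_iv_i+(R-x_ix_i^T)e_i. \tag{2}$$
The $\xi_i$ are martingale differences. The term $\pi_i$ is the correction made by the projection, and $\|\pi_i\|\le\eta_i\|g_i\|$. Since the projection is nonexpansive,
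$$E\|e_{i+1}\|^2\le(1-\mu\eta_i)E\|e_i\|^2+C\eta_i^2$$
for large $i$. Hence $E\|e_i\|^2\to0$.

## III. Projected SGD with Optimally Weighted Averaging

A *profile* is a probability measure $\nu$ on $[0,1]$ that consists of a mass $A\ge0$ at $t=1$ and a density $w(t)=\sum_lB_lt^{b_l-1}$. The sum is finite, with $B_l\ge0$ and $b_l\ge1$. Its moment function is
$$\hat\nu(z)=\int t^z\,\nu(dt)=A+\sum_l\frac{B_l}{b_l+z}.$$
Weights *have profile $\nu$* if $\beta_{k,k}\to A$ and $\max_{i<k}|k\beta_{k,i}-w(i/k)|\to0$. The weights of PSGD-WA have $A=0$ and $w(t)=2t$.

Fix $\gamma\ge1$ and put $a_j=\gamma r_j/\mu\ge1$. Consider the equation
$$\sum_{j=1}^n\frac{p_ja_j^2}{(a_j-b)(a_j+b-1)}=0. \tag{3}$$
Its left side equals $F(b(b-1))$, where
$$F(\zeta)=\sum_j\frac{p_ja_j^2}{a_j(a_j-1)-\zeta}.$$
The function $F$ increases from $-\infty$ to $\infty$ between consecutive poles. So (3) has exactly one root $b_l$ in each interval $(a_l,a_{l+1})$, $1\le l<n$, and
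$$F(\zeta)=\Big(\sum_jp_ja_j^2\Big)\frac{\prod_{l=1}^{n-1}\big(b_l(b_l-1)-\zeta\big)}{\prod_{j=1}^n\big(a_j(a_j-1)-\zeta\big)}. \tag{4}$$

Set $b_0=1$ and define $\nu^*$ by
$$\hat\nu^*(z)=\frac{\prod_{j=1}^n(1+z/a_j)}{\prod_{l=0}^{n-1}(1+z/b_l)}. \tag{5}$$
The partial fraction coefficients are
$$A=\frac{\prod_lb_l}{\prod_ja_j},\qquad B_l=b_l\,\frac{\prod_j(1-b_l/a_j)}{\prod_{m\ne l}(1-b_l/b_m)}.$$
We have $1=b_0\le a_1<b_1<\dots<b_{n-1}<a_n$. So for $l\ge1$, the numerator and the denominator of $B_l$ each contain exactly $l$ negative factors. Thus $B_l>0$ for $l\ge1$, and $B_0\ge0$. Since $\hat\nu^*(0)=1$, $\nu^*$ is a profile.

### A. Implementation and Complexity Discussion

For each exponent $b_l$, maintain the running average $\bar\omega_k^{(l)}$ with weights proportional to $(i+1)^{b_l-1}$, and output
$$\bar\omega_k=A\,\omega_k+\sum_l\frac{B_l}{b_l}\,\bar\omega_k^{(l)}.$$
These weights are admissible and have the prescribed profile. They do not require the horizon in advance.

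The profile $\nu^*$ needs $n$ running averages and knowledge of $(a_j,p_j)$, so it mainly serves as a benchmark. The minimax profile of Theorem 2 needs two running averages and depends only on $\gamma$ and a bound on the condition number.

## IV. Performance Analysis

Write
$$\Phi_{s,m}=\prod_{q=s}^{m-1}(I-\eta_qR),\qquad \varphi_j(s,m)=\prod_{q=s}^{m-1}(1-\eta_qr_j).$$
For a horizon $k$ and $0\le i<k$, define
$$G_{ij}=\sum_{m=i+1}^k\beta_{k,m}\,\varphi_j(i+1,m),\qquad h_{ij}=r_j\eta_iG_{ij}.$$
The number $h_{ij}$ is the influence of sample $i$ on the $j$th eigencomponent of the average. Since $r_j\eta_i\varphi_j(i+1,m)=\varphi_j(i+1,m)-\varphi_j(i,m)$, telescoping gives
$$\sum_{i=s}^{k-1}h_{ij}=\sum_{m=s}^k\beta_{k,m}\big(1-\varphi_j(s,m)\big). \tag{6}$$

We first evaluate the ratio for a given profile.

**Lemma 1.** *Let the steps be harmonic with gain $\gamma\ge1$, and let the weights have profile $\nu$. Define*
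$$h_a(s)=a\,s^{a-1}\int_{[s,1]}t^{-a}\,\nu(dt),\qquad V(a)=\|h_a\|^2 .$$
*Then $\rho_k\to\sum_jp_jV(a_j)$. Moreover, for $a\ge1$, $z\ge0$ and $u=1/a$,*
$$\int_0^1s^zh_a(s)\,ds=\frac{\hat\nu(z)}{1+uz}, \tag{7}$$
$$(2-u)\,V(1/u)=\frac{A^2}{u}+2\sum_l\frac{B_l\,\hat\nu(b_l-1)}{1+(b_l-1)u}. \tag{8}$$

*Proof.* Let $\ell_0=0$ and $\ell_{i+1}=(I-\eta_iR)\ell_i+\eta_ix_iv_i$. Since $\gamma\ge1$, we have $\|\Phi_{s+1,m}\|\le C(s+1)/m$ for $s<m$. Hence (1) gives $\|\ell_m\|_6^2\le C/m$.

We compare $e_i$ with $\ell_i$. If $\omega^*+\ell_{i+1}\in\Omega$, nonexpansiveness gives
$$\|e_{i+1}-\ell_{i+1}\|\le\big\|(I-\eta_iR)(e_i-\ell_i)+\eta_i(R-x_ix_i^T)e_i\big\|.$$
Otherwise $\Omega$ is compact and $\|\ell_{i+1}\|>2\delta$, so $\|e_{i+1}-\ell_{i+1}\|^2\le C\|\ell_{i+1}\|^6$.

Let $\Delta_i=E\|e_i-\ell_i\|^2$. The two terms inside the last displayed norm are uncorrelated, and $E\|e_i\|^2\le2\Delta_i+C/i$. Therefore, for large $i$,
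$$\Delta_{i+1}\le\Big(1-\frac2i+\frac C{i^2}\Big)\Delta_i+\frac C{i^3}.$$
By induction, $\Delta_i=O(i^{-3/2})$. Since $\beta_{k,i}\le C/k$ for $i<k$, we obtain
$$\Big\|\sum_i\beta_{k,i}(e_i-\ell_i)\Big\|_2=O(k^{-3/4}).$$
So we may replace $\bar\omega_k-\omega^*$ by
$$\bar\ell=\sum_i\beta_{k,i}\ell_i=\sum_{i,j}\frac{h_{ij}}{r_j}P_jx_iv_i,$$
which satisfies $E[\bar\ell^TR\bar\ell]=T\sum_jp_j\sum_ih_{ij}^2$.

Fix $s\in(0,1)$. Uniformly in $t\in[s,1]$, we have $\varphi_j(\lfloor ks\rfloor+1,\lfloor kt\rfloor)\to(s/t)^{a_j}$. Hence $kh_{\lfloor ks\rfloor,j}\to h_{a_j}(s)$. The bound on $\Phi$ gives $|kh_{\lfloor ks\rfloor,j}|\le C(1+\log(1/s))$. Dominated convergence now gives the limit of $\rho_k$.

Equation (7) follows from Fubini's theorem. Fubini's theorem also gives
$$V(a)=\frac{a^2}{2a-1}\iint\frac{\min(t,t')^{a-1}}{\max(t,t')^{a}}\,\nu(dt)\,\nu(dt')
=\frac{a^2}{2a-1}\Big[A^2+2\sum_l\frac{B_l\,\hat\nu(b_l-1)}{a+b_l-1}\Big],$$
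which is (8). ∎

The next lemma applies to arbitrary weights and to irregular step sizes. It shows that the influences in different eigenspaces are coupled.

**Lemma 2.** *Assume that $\sum_{s\ge i}\eta_s^2=O(1/i)$, and that $\rho_k\to\rho<\infty$ along a subsequence. Then, along a further subsequence, the functions $t\mapsto k\eta_{\lfloor kt\rfloor}$ converge weakly in $L^2(\varepsilon,1)$, for every $\varepsilon>0$, to some $\theta\ge0$. Moreover, there are $H_1,\dots,H_n\in L^2(0,1)$ such that*
$$\sum_jp_j\|H_j\|^2\le\rho,\qquad\int_0^1H_j=1, \tag{9}$$
*and, for $j<l$ and almost every $t$,*
$$\frac{H_j(t)}{r_j}-\frac{H_l(t)}{r_l}=\theta(t)D_{jl}(t),\qquad D_{jl}(t):=\int_t^1(H_l-H_j)\ge0. \tag{10}$$

*Proof.* Choose $i_0\ge1$ such that $\eta_ir_n\le1$ for $i\ge i_0$. For $i\ge i_0$, let $\mathcal A_i=\{\|e_i\|\le\delta\}$. Note that $\Pr(\mathcal A_i)\to1$.

*Step 1: the effect of the projection.* Let $\tau$ be the first $m>i$ with $\|e_{m-1}-\eta_{m-1}g_{m-1}\|>2\delta$, and let
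$$M_m=1_{\mathcal A_i}\sum_{s=i}^{m-1}\eta_s\xi_s1_{\{\tau>s\}}.$$
On $\mathcal A_i\cap\{\tau>s\}$ we have $\|e_s\|\le2\delta$. So (1) gives $E\sup_m\|M_m\|^{16}\le Ci^{-8}$.

On $\mathcal A_i\cap\{\tau<\infty\}$, the error before projection at time $\tau$ is
$$\Phi_{i,\tau}e_i+\sum_{s=i}^{\tau-1}\Phi_{s+1,\tau}\eta_s\xi_s.$$
Its norm exceeds $2\delta$, while the first term has norm at most $\delta$. The numbers $\varphi_j(s+1,\tau)$ lie in $[0,1]$ and are nondecreasing in $s$. Summation by parts in each eigenspace therefore bounds the norm of the sum by $2n\sup_m\|M_m\|$. Hence
$$\Pr(\mathcal A_i,\ \tau<\infty)\le Ci^{-8}.$$

On $\mathcal A_i\cap\{\tau=\infty\}$, $\pi_s=0$ for all $s\ge i$. If $\Omega$ is compact, then $\|g_s\|_4\le C$, and Hölder's inequality gives $\|1_{\mathcal A_i}\pi_s\|_2\le C\eta_si^{-2}$ for $s\ge i$. If $\Omega=\mathbb R^d$, then $\pi_s=0$. Since $\sum_{s=i}^{m-1}\eta_s\|\Phi_{s+1,m}\|\le1/\mu$, in both cases
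$$\Big\|1_{\mathcal A_i}\sum_{s=i}^{m-1}\Phi_{s+1,m}\pi_s\Big\|_2\le Ci^{-2}\qquad\text{for all }m>i. \tag{11}$$

*Step 2: a lower bound on the error.* Let $U_{ij}=1_{\mathcal A_i}P_jx_iv_i$. This vector has mean zero given the first $i$ samples. So $E[e_m^TU_{ij}]=0$ for $m\le i$. For $m>i$, (2) and (11) give
$$E[e_m^TU_{ij}]=\eta_i\,\varphi_j(i+1,m)\,E[\xi_i^TU_{ij}]+O(i^{-2}).$$
Since $e_i\to0$ in $L^2$, we have $E[\xi_i^TU_{ij}]=r_jp_jT(1+\epsilon_{ij})$, where $\epsilon_{ij}\to0$ as $i\to\infty$. Averaging over $m$ gives, uniformly in $k$,
$$E[(\bar\omega_k-\omega^*)^TU_{ij}]=p_jT\big[(1+\epsilon_{ij})h_{ij}+O(i^{-2})\big].$$

The $U_{ij}$ are orthogonal for the inner product $E[U^TR^{-1}U']$, and their squared norms are at most $p_jT$. Bessel's inequality applied to $R(\bar\omega_k-\omega^*)$ yields
$$\rho_k\ge k\sum_jp_j\sum_{i=i_0}^{k-1}\big[(1+\epsilon_{ij})h_{ij}+O(i^{-2})\big]^2. \tag{12}$$

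*Step 3: proof of (9).* Let $H_j^k(t)=kh_{\lfloor kt\rfloor,j}$ if $\lfloor kt\rfloor\ge\sqrt k$, and let $H_j^k(t)=0$ otherwise. Since $k\sum_{i\ge\sqrt k}i^{-4}\to0$, (12) gives $\limsup\sum_jp_j\|H_j^k\|^2\le\rho$. Pass to a subsequence along which $H_j^k\to H_j$ weakly. The first part of (9) follows from weak lower semicontinuity of the norm.

For a large fixed $s$, (12) and the Cauchy–Schwarz inequality give
$$0\le\sum_{s\le i<\sqrt k}h_{ij}\le Ck^{-1/4}+C/s.$$
Also, $\varphi_j(s,m)\to0$ as $m\to\infty$, because $\sum_i\eta_i=\infty$. By admissibility of the weights, the right side of (6) therefore tends to $1$. Thus $1-C/s\le\int H_j\le1$, and we let $s\to\infty$.

*Step 4: proof of (10).* By (6),
$$G_{ij}+\sum_{s>i}h_{sj}=\sum_{m>i}\beta_{k,m},$$
and the right side does not depend on $j$. For $j<l$ and $i\ge i_0$, we have $G_{ij}\ge G_{il}$, since the weights are nonnegative. Hence
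$$\frac{h_{ij}}{r_j}-\frac{h_{il}}{r_l}=\eta_i\sum_{s>i}(h_{sl}-h_{sj}),\qquad\sum_{s>i}(h_{sl}-h_{sj})\ge0.$$

Put $i=\lfloor kt\rfloor$ and multiply the identity by $k$. The $H_j^k$ converge weakly and are bounded in $L^2$, so the sum converges to $D_{jl}(t)$ uniformly on $[\varepsilon,1]$. By assumption, the functions $k\eta_{\lfloor kt\rfloor}$ are bounded in $L^2(\varepsilon,1)$. A diagonal subsequence therefore converges weakly to some $\theta\ge0$. Passing to the limit proves (10). ∎

**Theorem 1.** *Let $\gamma\ge1$ and $a_j=\gamma r_j/\mu$, and let $b_1,\dots,b_{n-1}$ be the roots of (3) defined in Section III. Set*
$$\Psi=\Big(\sum_{j=1}^np_ja_j^2\Big)\frac{\prod_{l=1}^{n-1}b_l^2}{\prod_{j=1}^na_j^2}.$$

*a) For all admissible step sizes with gain at most $\gamma$ and all admissible weights, $\liminf_k\rho_k\ge\Psi$.*

*b) Harmonic steps with gain $\gamma$ and weights with profile $\nu^*$ give $\rho_k\to\Psi$.*

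*c) $\Psi\ge1$, with equality if and only if $R$ is a multiple of the identity.*

*Proof.* Let $h_j^*$ be the function $h_{a_j}$ of Lemma 1 for the profile $\nu^*$. By (7), its moment function is $\hat\nu^*(z)/(1+z/a_j)$. The divisor cancels a factor in the numerator of (5), so the only possible poles are $-b_0,\dots,-b_{n-1}$. A function in $L^2(0,1)$ is determined by its moments. Partial fractions therefore give
$$h_j^*(t)=c_j+\sum_{l=1}^{n-1}\frac{B_l\,a_j}{a_j-b_l}\,t^{b_l-1},\qquad c_j=\frac{\prod_{m\ne j}(1-1/a_m)}{\prod_{l=1}^{n-1}(1-1/b_l)}. \tag{13}$$

If $\gamma>1$, then $c_j=B_0a_j/(a_j-1)$, and (4) gives
$$\sum_jp_jc_j=B_0F(0)=\Psi.$$
By continuity in $\gamma$, the identity $\sum_jp_jc_j=\Psi$ also holds at $\gamma=1$.

Let $H_1,\dots,H_n\in L^2(0,1)$ be any functions with $\int H_j=1$. Put
$$N_j(z)=\Big(1+\frac z{a_j}\Big)\int_0^1t^zH_j(t)\,dt,\qquad q_{jl}=\frac{p_ja_j^2}{(a_j-b_l)(a_j+b_l-1)}.$$
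By (3), $\sum_jq_{jl}=0$. So (13) gives
$$\sum_jp_j\langle H_j,h_j^*\rangle=\Psi+\sum_{l=1}^{n-1}B_l\sum_{j=1}^nq_{jl}\big[N_j(b_l-1)-N_l(b_l-1)\big]. \tag{14}$$

Take first $H_j=h_j^*$. By (7), $N_j=\hat\nu^*$ for every $j$. Hence $\sum_jp_j\|h_j^*\|^2=\Psi$, and Lemma 1 proves b).

Since $\int h_j^*=1$, we have $\Psi\ge1$, with equality exactly when every $h_j^*$ is constant. By (13) and $B_l>0$, this happens exactly when $n=1$. This proves c).

For a), suppose that $\rho=\liminf\rho_k$ is finite, and take $H_j$ and $\theta$ from Lemma 2. The bound on the gain implies $\theta(t)\le\gamma/(\mu t)$. Since $D_{jl}\ge0$, (10) gives, for $j<l$,
$$t\Big(\frac{H_j(t)}{a_j}-\frac{H_l(t)}{a_l}\Big)\le\int_t^1(H_l-H_j).$$
Multiply by $zt^{z-1}$, with $z>0$, and integrate over $(0,1)$. The result is $N_j(z)\le N_l(z)$. Thus $N_j(z)$ is nondecreasing in $j$.

On the other hand, $q_{jl}<0$ for $j\le l$ and $q_{jl}>0$ for $j>l$. Every term of the double sum in (14) is therefore nonnegative. By the Cauchy–Schwarz inequality and (9),
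$$\Psi\le\sum_jp_j\langle H_j,h_j^*\rangle\le\sqrt{\rho\,\Psi}.$$
Hence $\rho\ge\Psi$. ∎

**Remark 1.** For $\alpha\ge0$, one has $\frac2\pi\int_0^{\pi/2}\log(\alpha^2+\frac14\tan^2\phi)\,d\phi=2\log(\alpha+\frac12)$. Applying this to (4) at $\zeta=-\frac14-\frac14\tan^2\phi$ gives
$$\Psi=\exp\left(\frac2\pi\int_0^{\pi/2}\log\sum_j\frac{p_ja_j^2}{(a_j-\frac12)^2+\frac14\tan^2\phi}\;d\phi\right).$$
This has the form of the Szegő–Kolmogorov formula [15]. In logarithmic time, each rescaled eigencomponent of the iterates is asymptotically an Ornstein–Uhlenbeck process. A single sequence of weights has to serve the mixture of their spectral densities.

**Remark 2.** The coupling is easiest to see in (10). Efficiency requires every $H_j$ to equal $1$. In that case the right side of the identity in (10) vanishes, whereas the left side equals $1/r_j-1/r_l$. The scalar case treated in [1] has no such obstruction.

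### A. The Worst Case over Spectra

For $1<\kappa\le\infty$, let $\mathcal P_\kappa$ be the class of problems of Section II, in any dimension, with $r_n\le\kappa\mu$. Define
$$\rho^*(\gamma,\kappa)=1+\frac{(\kappa-1)^2}{(\kappa+1)(4\gamma\kappa-\kappa-1)},\qquad\rho^*(\gamma,\infty)=\frac{4\gamma}{4\gamma-1}.$$
Let $u_1=1/\gamma$, $u_2=1/(\gamma\kappa)$ and $b=2/(u_1+u_2)$. Define $\nu_{\gamma,\kappa}$ by
$$\hat\nu_{\gamma,\kappa}(z)=\frac{(1+u_1z)(1+u_2z)}{(1+z)(1+z/b)}. \tag{15}$$
For finite $\kappa$, we have $1\le\gamma<b<\gamma\kappa$, so this is a profile by the sign argument of Section III. For $\kappa=\infty$, it is the profile with no atom and with density
$$w(t)=\frac{2}{2\gamma-1}\big(\gamma-1+\gamma\,t^{2\gamma-1}\big).$$
At $\gamma=1$ this is $w(t)=2t$, the profile of PSGD-WA.

**Theorem 2.** *Let $\gamma\ge1$ and $1<\kappa\le\infty$.*

*a) Harmonic steps with gain $\gamma$ and weights with profile $\nu_{\gamma,\kappa}$ give $\lim_k\rho_k\le\rho^*(\gamma,\kappa)$ for every problem in $\mathcal P_\kappa$.*

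*b) The supremum of $\Psi$ over $\mathcal P_\kappa$ equals $\rho^*(\gamma,\kappa)$. For finite $\kappa$, it is attained with $d=2$. The supremum is unchanged if we restrict to Gaussian covariates with independent Gaussian noise. For $\gamma=1$ and $\kappa=\infty$, such problems with $d=3$ suffice.*

*c) For every problem of Section II, PSGD-WA satisfies*
$$\lim_k\rho_k=\sum_jp_j\,\frac{8a_j^2}{3(2a_j-1)(a_j+1)}\in\Big[\frac{32}{27},\frac43\Big].$$

*Proof.* a) First let $\kappa$ be finite. By (7), the function $h_{1/u_1}$ has moment function $(1+u_2z)/((1+z)(1+z/b))$. It therefore has mean $1$, and it equals a constant plus
$$\frac{b(bu_2-1)}{b-1}\,t^{b-1}.$$
The variance of $t^{b-1}$ under the uniform law on $(0,1)$ is $(b-1)^2/(b^2(2b-1))$. Hence
$$V(1/u_1)=1+\frac{(bu_2-1)^2}{2b-1},$$
and the same formula holds with $u_1$ and $u_2$ exchanged. Since $bu_1-1=1-bu_2$,
$$V(1/u_1)=V(1/u_2)=1+\frac{(u_1-u_2)^2}{(u_1+u_2)(4-u_1-u_2)}=\rho^*(\gamma,\kappa). \tag{16}$$

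By (8), the function $u\mapsto(2-u)\big(V(1/u)-\rho^*(\gamma,\kappa)\big)$ is convex on $(0,1]$. It vanishes at $u_2$ and $u_1$, so it is nonpositive between them. Every $1/a_j$ lies in $[u_2,u_1]$, and Lemma 1 proves the claim. The case $\kappa=\infty$ follows by letting $\kappa\to\infty$ in (8) for each fixed $u$.

b) Part a) and Theorem 1 give $\Psi\le\rho^*(\gamma,\kappa)$. For finite $\kappa$, take the eigenvalues $\mu$ and $\kappa\mu$, with shares
$$p_j\propto1+(b-1)u_j,\qquad j=1,2.$$
The left side of (3) at $b$ is then proportional to
$$\frac1{1-bu_1}+\frac1{1-bu_2}=0.$$
So $b_1=b$ and $\nu^*=\nu_{\gamma,\kappa}$. By (16), $\Psi=\rho^*(\gamma,\kappa)$.

To realize these shares with $d=2$, choose $J$ uniformly from $\{1,2\}$. Let $x$ be $\sqrt{2r_J}$ times the $J$th coordinate vector, and let $v\sim N(0,p_J)$ given $J$. Then $R=\operatorname{diag}(r_1,r_2)$ and $\Sigma=\operatorname{diag}(r_1p_1,r_2p_2)$, as required.

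Gaussian covariates with independent noise realize every rational $p_1\in(0,1)$ through the multiplicities of the eigenvalues, and $\Psi$ is continuous in $p_1$. The case $\kappa=\infty$ follows by letting $\kappa\to\infty$.

Finally, take $\gamma=1$ and $x\sim N(0,\operatorname{diag}(1,1,L))$ with $L>1$, and let the noise be independent. Then $(a_1,a_2)=(1,L)$ and $(p_1,p_2)=(2/3,1/3)$. Equation (3) and the definition of $\Psi$ give
$$b_1(b_1-1)=\frac{2L(L-1)}{L^2+2},\qquad\Psi=\frac{L^2+2}{3L^2}\,b_1^2. \tag{17}$$
As $L\to\infty$, $b_1\to2$ and $\Psi\to4/3$.

c) For $w(t)=2t$, (8) gives
$$V(1/u)=\frac{8}{3(2-u)(1+u)}.$$
On $[0,1]$ we have $2\le(2-u)(1+u)\le9/4$. Lemma 1 completes the proof. ∎

**Remark 3.** By Theorems 1 and 2, PSGD-WA with $\gamma=1$ is minimax optimal over $\mathcal P_\infty$ among all admissible schemes with gain at most $1$. Its competitors may even know the distribution. For $\gamma>1$, its worst-case ratio remains $4/3$, whereas the profile (15) achieves $4\gamma/(4\gamma-1)$ with the same iterates.

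### B. Arbitrary Step Sizes

We now replace the bound on the gain by a requirement on the iterates. Let
$$\Gamma=\limsup_k\frac{k\,\big(E[f(\omega_k)]-f(\omega^*)\big)}{T}.$$

**Theorem 3.** *Suppose that $R$ is not a multiple of the identity.*

*a) There is $c>0$, depending only on the distribution and on $\Omega$, with the following property. For all admissible step sizes with $\Gamma<\infty$ and all admissible weights, $\Gamma\ge1$ and*
$$\liminf_k\rho_k\ge1+\frac c\Gamma .$$

*b) Harmonic steps with gain $\gamma\ge1$ and weights with profile $\nu_{\gamma,\infty}$ satisfy*
$$\frac\gamma2\le\Gamma\le\frac{\gamma r_n}{\mu},\qquad\lim_k\rho_k\le1+\frac{r_n}{3\mu\Gamma}.$$

*Proof.* a) In this proof, constants depend only on the distribution and on $\Omega$. Let $m_i=E\|e_i\|^2$. We first show that, for large $i$,
$$m_{i+1}\ge(1-C\eta_i)m_i+\tfrac12\eta_i^2\operatorname{tr}\Sigma. \tag{18}$$

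Outside $\mathcal A_i=\{\|e_i\|\le\delta\}$, we use $\|e_{i+1}-e_i\|\le\eta_i\|g_i\|$, which gives
$$\|e_{i+1}\|^2\ge\|e_i\|^2-2\eta_i\|e_i\|\|g_i\|.$$
On this event, the conditional mean of $\|g_i\|$ given the past is at most $C\|e_i\|$.

On $\mathcal A_i$, the projection acts only if $\eta_i\|g_i\|>\delta$. In that case $\|e_i-\eta_ig_i\|^2\le4\eta_i^4\|g_i\|^4/\delta^2$. So on $\mathcal A_i$,
$$\|e_{i+1}\|^2\ge\|e_i-\eta_ig_i\|^2-4\eta_i^4\|g_i\|^4/\delta^2.$$
The conditional mean of $g_i$ is $Re_i$. Also $E[1_{\mathcal A_i}\|g_i\|^2]\to\operatorname{tr}\Sigma$, $E[1_{\mathcal A_i}\|g_i\|^4]\le C$, and $\eta_i\to0$. Adding the expectations over the two events proves (18).

Let $\Gamma'=\max(\Gamma,1)$, so that $m_i\le C\Gamma'/i$ for large $i$. Summing (18) gives, for large $K$ and all $K'>K$,
$$\sum_{i=K}^{K'-1}\eta_i^2\le\frac{C\Gamma'}{K}\Big(1+\sum_{i=K}^{K'-1}\eta_i\Big). \tag{19}$$
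Take $K'=2K$ and put $X=K\sum_{i=K}^{2K-1}\eta_i^2$. By the Cauchy–Schwarz inequality, $X\le C\Gamma'(1+\sqrt X)$, so $X$ is bounded in $K$. Summing over dyadic blocks gives $\sum_{s\ge i}\eta_s^2=O(1/i)$.

Lemma 2 therefore applies. The weights that select the last iterate are admissible, so (9) shows that $\Gamma\ge1$. Thus $\Gamma'=\Gamma$.

Now suppose that $\rho=\liminf\rho_k$ is finite, and take $H_j$ and $\theta$ from Lemma 2. Set
$$\sigma_0=\frac1{2\Gamma},\qquad J=\int_{1-\sigma_0}^1\theta.$$
Apply (19) with $K=\lfloor(1-\sigma_0)k\rfloor$ and $K'=k$, use the Cauchy–Schwarz inequality, and let $k\to\infty$ along the subsequence. This gives $J^2\le C\sigma_0\Gamma(1+J)$, so $J\le C$.

By (9), $\|H_j-1\|^2\le(\rho-1)/p_j$. Hence $D_{1n}\le C\sqrt{\sigma_0(\rho-1)}$ on $[1-\sigma_0,1]$. Integrating (10) over this interval gives
$$\sigma_0\Big(\frac1{r_1}-\frac1{r_n}\Big)\le C\sqrt{\sigma_0(\rho-1)}\,(1+J).$$
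Since $r_1<r_n$, it follows that $\rho-1\ge c/\Gamma$ for some $c>0$.

b) Lemma 1 with $A=1$ gives $\Gamma=\sum_jp_ja_j^2/(2a_j-1)$. This lies between $a_1/2$ and $a_n$. By Theorem 2,
$$\lim_k\rho_k-1\le\frac1{4\gamma-1}\le\frac1{3\gamma}\le\frac{r_n}{3\mu\Gamma}.$$
∎

## V. Numerical Examples

The numbers in this section are evaluations of the formulas above; no simulations were run. The table lists $\rho^*(\gamma,\kappa)$.

| | $\kappa=2$ | $\kappa=10$ | $\kappa=\infty$ |
|---|---|---|---|
| $\gamma=1$ | 1.067 | 1.254 | $4/3$ |
| $\gamma=2$ | 1.026 | 1.107 | $8/7$ |
| $\gamma=20$ | 1.002 | 1.009 | $80/79$ |

For the three-dimensional example (17) with $L=100$, we get $\Psi\approx1.3245$. On this single Gaussian problem, no admissible scheme with gain at most $1$ improves on $4/3$ by as much as one percent.

The synthetic experiments in [1] use $R=I_{25}$ and $\lambda_k=10/(10+k)$, which is harmonic with gain $20$. For linear weights, Lemma 1 gives the limit $3200/2457\approx1.302$. The ratios reported in [1] at $k=10^5$ are $1.31$ and $1.29$. With the same iterates, the profile $\nu_{20,\infty}$ has limiting ratio at most $80/79\approx1.013$.

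## VI. Conclusion

For admissible step sizes with gain at most $\gamma$, where $\gamma\ge1$, we found the best asymptotic ratio to the ERM that admissible weights can achieve. We obtained it for each distribution, and in the worst case over each condition number. The bound $4/3$ suggested in [1] holds in every dimension, and it is the exact minimax value at $\gamma=1$. For non-isotropic covariates, some loss of efficiency is unavoidable whenever the iterates converge at rate $1/k$.

These results are asymptotic in $k$. They do not cover data-dependent weights or step sizes, horizon-dependent step sizes, or an optimum on the boundary of $\Omega$. The exact optimum for $\gamma<1$ and the best constant in Theorem 3 are not determined here.
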